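# Simulating Markov Decision Processes with Threats: Depth Bounds on Function Approximation for Stackelberg Equilibrium

Claude

*Autonomous unpublished manuscript*

## Abstract

Ling, Kolter and Fang solve large Stackelberg games by learning Enforceable Payoff Frontiers (EPFs) with neural networks. We ask how deep such a network must be, and study the question on their own benchmark, featurized Tantrum, a sequence of $n$ games with three leaves each. We show that this game exactly simulates every acyclic Markov decision process with fair-coin transitions. It follows that approximating its Stackelberg value to relative error $n^{-\gamma}$ is P-hard for every $\gamma>0$. Unless $\mathsf P\subseteq\mathsf{NC}/\mathrm{poly}$, ReLU networks of polynomial size and precision and polylogarithmic depth cannot, in the worst case, reach a Bellman loss at which the known performance guarantee is informative. Conversely, for any fixed follower costs, polynomial size and depth $O(\epsilon^{-1}\log^3(n/\epsilon))$ suffice for relative error $\epsilon$. Finally, we prove unconditionally that the game has no simple closed form: even with bounded payoffs, computing its exact value by arithmetic and comparisons takes depth $\Omega(\sqrt n)$.

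## 1 Introduction

Function approximation (FA) replaces backward induction over a huge game tree with one pass through a network. Ling, Kolter and Fang (2023), henceforth LKF, brought this idea to the *Stackelberg extensive-form correlated equilibrium* (SEFCE). Their network maps a state's features to its EPF, the curve that trades the follower's payoff against the leader's. If the Bellman loss is at most $\epsilon$ at every state of a game of depth $D$, the leader loses at most $2D\epsilon$.

This leaves open which networks can attain such a loss. Games that are already hard as zero-sum or cooperative games give uninformative negative answers. To isolate the cost of commitment, we need a game in which everything else is easy.

LKF's *featurized Tantrum* is such a game. It has no chance moves, its stages do not affect one another, and the optimal threat is obvious. Every zero-sum or cooperative value of a weighted sum of its payoffs is just a sum over stages. LKF train a network of depth 8 on it, and end their paper by noting that they know of no simple closed-form solution.

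In this paper, we show that commitment alone makes this game computationally universal. Our contributions are as follows.

1. We embed any acyclic Markov decision process (MDP) with fair-coin transitions in a Tantrum game of linear length (Theorem 1).
2. We prove that relative error $n^{-\gamma}$ is P-hard. Unless $\mathsf P\subseteq\mathsf{NC}/\mathrm{poly}$, networks of polynomial size and precision and polylogarithmic depth cannot attain it on all instances, whether it is measured by value, Bellman loss or the first move (Theorem 2). LKF's guarantee needs relative Bellman loss below $1/(4n)$.
3. For every fixed vector of follower costs, we construct networks with relative error $\epsilon$ and depth $O(\epsilon^{-1}\log^3(n/\epsilon))$ (Theorem 3). Thus $n^{-\gamma}$ cannot be replaced by $1/\mathrm{polylog}(n)$ in the fixed-cost lower bound on values.
4. With no complexity assumption, we rule out exact expressions of depth $o(\sqrt n)$ and obtain a depth–width tradeoff for ReLU networks (Theorem 4).

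## 2 Preliminaries and Notation

We write $[n]=\{1,\dots,n\}$, and $c(A)=\sum_{t\in A}c_t$ for a vector $c$. For $K\subseteq\mathbb R^2$, let $K^{\le\rho}=\{(x,y)\in K: x\le\rho\}$. Logarithms are to base 2.

### 2.1 Stackelberg Equilibrium in Featurized Tantrum

The game has $n$ stages. **We number them backwards**, so stage $n$ is played first and $t$ stages remain when stage $t$ begins. Stage $t$ has features $a_t,c_t\ge1$, which LKF call $q_1,q_2$. The follower moves first.

- If it *accedes*, the leader and follower receive $(a_t,-c_t)$.
- If it *refuses*, the leader chooses between $(0,0)$ and a tantrum, $(-1,-1)$.

Payoffs add over stages, and the tree has depth $D=2n$.

In a SEFCE, the leader commits to a randomized strategy and recommends each follower action when it is due. Obeying must give the follower at least what it can secure by deviating against the *grim strategy*, which here throws a tantrum at every opportunity. Let $\mathsf{OPT}$ be the leader's largest SEFCE payoff. All relative errors are fractions of $\mathsf{OPT}$.

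### 2.2 Function Approximation of EPFs

The EPF $U_s(\mu)$ is the best leader payoff in a SEFCE of the subgame at $s$ that gives the follower at least $\mu$. LKF's network outputs a list of *knots*, whose heights are linear read-outs of a ReLU network. The estimate $\tilde U_s$ interpolates them, and leaves have their exact EPFs.

The *Bellman loss* at $s$ is the sup-norm distance between $\tilde U_s$ and the backup of its children's estimates. LKF prove two facts about a game of depth $D$ in which this loss is at most $\epsilon$ everywhere (their Theorems 5 and 3). First,

$$\Big|\max_\mu\tilde U_{\rm root}(\mu)-\mathsf{OPT}\Big|\le D\epsilon. \tag{1}$$

Second, the extracted policy earns at least $\mathsf{OPT}-2D\epsilon$.

We call a family of ReLU networks **shallow** if it has $\mathrm{poly}(n)$ units, $\mathrm{polylog}(n)$ layers, and rational weights of $\mathrm{poly}(n)$ bits. On integer inputs of $\mathrm{poly}(n)$ bits, such a family can be evaluated by Boolean circuits of polynomial size and polylogarithmic depth. These circuits define the class $\mathsf{NC}/\mathrm{poly}$, which is conjectured not to contain $\mathsf P$.

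### 2.3 Related Work

Backward induction on payoff frontiers is due to Letchford and Conitzer (2010) and Bošanský et al. (2017). Zhang, Cheng and Conitzer (2023) compute a SEFCE in polynomial time in turn-taking games given as graphs, which covers Tantrum. Collina, Arunachaleswaran and Kearns (2023) approximate optimal commitments when one stage game is repeated, and prove hardness for three players. These works concern sequential running time. We know of no earlier depth lower bound for EPFs.

Papadimitriou and Tsitsiklis (1987) show that solving MDPs is P-complete, while deterministic MDPs have fast parallel algorithms. Allender et al. (2002), Dong et al. (2020) and Feng and Zhong (2023) design MDPs whose value functions are hard to represent, the first by means of Arthur–Merlin games. In those constructions the dynamics carry the computation. In Tantrum the dynamics only count stages, so incentives must carry it.

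Several of our tools are borrowed. We use an interactive proof of Goldwasser, Kalai and Rothblum (2015), and the standard view of a space-bounded verifier as an MDP (Condon 1993). Theorem 4 uses the sawtooth of Telgarsky (2016), the parabola approximation of Yarotsky (2017), and breakpoint counting in the spirit of Mulmuley (1999). Hrubeš and Yehudayoff (2021) show that maxima and sums can create exponentially many pieces. Hertrich and Skutella (2021) implement knapsack recursions in ReLU networks.

## 3 Review: Solving Tantrum via EPFs

Define the *slack* of stage $t$ as $\rho_t=t-c_t$. This is the threat left over after paying for the follower to accede there.

A *plan* for the last $t$ stages is a random set $A\subseteq[t]$ of stages at which the follower accedes, revealed in the order of play. It is *feasible* if

$$\mathbb E\big[c(A\cap[u-1])\ \big|\ A\cap[u,t]\big]\le\rho_u\quad\text{whenever }u\in A. \tag{2}$$

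Its *loss* is $\mathbb E\,c(A)$ and its *payoff* is $\mathbb E\,a(A)$. Let $K_t$ be the set of (loss, payoff) pairs of feasible plans, and let $F_t(x)$ be the largest payoff in $K_t^{\le x}$. The next lemma specializes the usual EPF backup.

**Lemma 1.**

(i) *Given any history of a feasible plan before stage $u$, the remainder is a feasible plan with loss at most $u$.*

(ii) *The EPF at the start of stage $t$, net of past payoffs, is $\mu\mapsto F_t(-\mu)$. In particular $\mathsf{OPT}=F_n(n)$.*

(iii) *$K_0=\{(0,0)\}$, and*

$$K_t=\mathrm{conv}\Big(K_{t-1}\ \cup\ \big((c_t,a_t)+K_{t-1}^{\le\rho_t}\big)\Big). \tag{3}$$

*Proof.* (i) Feasibility is inherited. If the follower next accedes at stage $v\le u$, its conditional loss is at most $c_v+\rho_v=v$.

(ii) Since all costs are at least 1, the follower's value against the grim strategy is $-u$ when $u$ stages remain. So acceding at $u$ is incentive compatible exactly when the expected later loss is at most $\rho_u$. Take a SEFCE, drop the tantrums on its path of play, and average over the histories they distinguished. This gives a feasible plan that is at least as good for both players.

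Conversely, play a feasible plan with tantrums only after deviations. Acceding is incentive compatible by (2), and refusing is incentive compatible by (i).

(iii) Condition on the first recommendation. ∎

If the costs are integers, (3) shows that all extreme points of $K_t$ have integer losses. Each EPF then has at most $n+1$ knots. All our hard instances have integer costs, so a shortage of knots is not the obstacle.

## 4 Simulating MDPs with Threats

**A Four-Stage Example.** Take $Z_1,Z_2,Z_3\in[-1,1]$ and

$$c=(1,2,3,2),\qquad a=(10+Z_1,\ 16+Z_2,\ 22+Z_3,\ 8).$$

Stages 1, 2 and 3 have zero slack, so $K_3$ is the convex hull of the origin and the three points $(t,a_t)$. Stage 4 has slack 2. After the follower accedes there, the leader can spend the slack on stage 2, or toss a fair coin between stages 1 and 3. Hence

$$\mathsf{OPT}=24+\max\Big\{Z_2,\ \frac{Z_1+Z_3}{2}\Big\}.$$

This is one Bellman update of a stochastic MDP, although the game has no chance moves.

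**EPFs as Random-Access Memory.** To chain such updates, we store numbers as small displacements of knots from a concave baseline. Stage $t$ reads the frontier at loss $\rho_t$, adds $a_t$, and writes the result at loss $t$. The cost $c_t$ therefore acts as an address. The backup (3) also translates the rest of the frontier below $\rho_t$, but concavity keeps that copy from overwriting anything we need.

**Definition 1 (Coin MDP).** A coin MDP has states $1,\dots,S$ and a terminal state $0$. State $i$ owns arcs $3i-2$, $3i-1$ and $3i$. Each of its arcs $t$ has a reward $r_t$ and leads to a state $\sigma(t)<i$. The values are $z_0=0$ and

$$Z_t=r_t+z_{\sigma(t)},\qquad z_i=\max\Big\{Z_{3i-1},\ \frac{Z_{3i-2}+Z_{3i}}2\Big\}.$$

Identical outer arcs give a plain maximum, and an unattractive middle arc gives a plain average. So any acyclic MDP with deterministic and fair-coin actions has this form, after a constant-factor increase in size.

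**Theorem 1 (Simulation).** *Fix the arcs $\sigma$ of a coin MDP and a number $W\ge1$, and let $n=3S+1$. There are integer costs $c_t\in[n]$ and numbers $\bar a_t,\bar B$, depending only on $\sigma$ and $W$, with the following property. For all rewards $r$ such that every $|Z_t|\le W$, the Tantrum game with $a_t=\bar a_t+r_t$ (where $r_n=0$) satisfies $2Wn\le a_t\le 8Wnc_t$ and*

$$\mathsf{OPT}=\bar B+z_S.$$

The follower's costs encode the transition graph, and the leader's payoffs encode the rewards. All remaining proofs are in the Appendix.

## 5 Depth Bounds for FA of EPFs

**Shallow Networks Cannot Reach Polynomially Small Error.** Let $\mathcal T_n$ be the set of $n$-stage games whose features are integers in $[2n]$.

**Theorem 2 (Hardness).** *Fix any $\gamma>0$.*

(i) *Approximating $\mathsf{OPT}$ on $\mathcal T_n$ to relative error $n^{-\gamma}$ is P-hard under logspace reductions.*

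(ii) *A shallow family achieves this error on all of $\mathcal T_n$, for all large $n$, if and only if $\mathsf P\subseteq\mathsf{NC}/\mathrm{poly}$.*

(iii) *Unless $\mathsf P\subseteq\mathsf{NC}/\mathrm{poly}$, no shallow family does either of the following on all of $\mathcal T_n$ for all large $n$:*

- *(a) attain Bellman loss at most $n^{-\gamma}\,\mathsf{OPT}$ at every state;*
- *(b) output the probability of acceding in the opening stage under some SEFCE with payoff at least $(1-n^{-\gamma})\,\mathsf{OPT}$.*

*The network lower bounds hold even if the network may depend on the cost vector $c$.*

LKF's guarantee for Tantrum is $\mathsf{OPT}-4n\epsilon$, which is positive only if $\epsilon<\mathsf{OPT}/(4n)$. Under the assumption in (iii), no shallow family reaches that loss on all instances, however it is trained. By (iii)(b), predicting the policy directly does not avoid the difficulty. By (ii), the assumption is necessary for the lower bound on values.

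**Moderate Error Needs Little Depth.** Evaluating (3) takes $n$ sequential backups. Most of this depth can be removed if we tolerate some error.

**Theorem 3 (Depth Upper Bound).** *Fix $n\ge2$, real costs $c\in[1,\infty)^n$ and $\epsilon\in(0,1/2]$. There is a ReLU network with input $a$, size $\mathrm{poly}(n/\epsilon)$ and depth $O(\epsilon^{-1}\log^3(n/\epsilon))$ that outputs the knots of functions $\hat F_1,\dots,\hat F_n$ satisfying*

$$|\hat F_t(x)-F_t(x)|\le\epsilon\,\mathsf{OPT}\qquad\text{for all }a\in[1,\infty)^n,\ t\in[n],\ x\in[0,n].$$

The proof groups recommendations into batches that each use about an $\epsilon$ fraction of the remaining threat. Revealing a whole batch at once violates incentives only slightly, and cancelling a few recommendations at random repairs the violation.

For fixed integer costs, shallow networks thus attain every relative error $(\log n)^{-k}$. Unless $\mathsf P\subseteq\mathsf{NC}/\mathrm{poly}$, they attain no relative error $n^{-\gamma}$ in the worst case.

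**There Is No Simple Closed Form.** An *expression* is a circuit of any size whose inputs are features and real constants. Its gates are $+,-,\times,\div,\max,\min$ and $\mathrm{sign}$, with at most two arguments each, and it never divides by zero. Any bounded nesting of sums, products, maxima and sorts of polynomially many terms is an expression of polylogarithmic depth.

**Theorem 4 (Unconditional Bounds).** *Let $n=6k+4$ with $k\ge1$. There is a cost vector $c\in[10]^n$ for which the following hold over $a\in[1,40]^n$.*

(i) *Every expression equal to $\mathsf{OPT}$ has depth at least $\sqrt{2k}-3$.*

(ii) *If a ReLU network with real weights and $d$ hidden layers of width $w$ is within additive error $\epsilon>0$ of $\mathsf{OPT}$, then*

$$(w+1)^d\ge\min\{2^{k-1},\ (64n\epsilon)^{-1/2}\}.$$

**Remark.** These are worst-case bounds, and they do not conflict with LKF's experiments on short games with small random features. Theorem 2 uses features that grow with $n$. For small features there is a good *approximate* closed form.

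**Proposition 1.** *Let*

$$\Phi=\int_0^\infty\min_{0\le t\le n}\Big(t+\sum_{u>t:\ a_u>\lambda c_u}c_u\Big)\,d\lambda .$$

*Then $0\le\Phi-\mathsf{OPT}\le(\max_t c_t)(\max_t a_t/c_t)$.*

The integrand is a step function with at most $n$ jumps, so $\Phi$ is a finite sum.

## 6 Conclusion

A leader who can commit turns a sequence of unrelated three-leaf games into an arbitrary coin MDP. As a result, network depth limits FA of EPFs even when threats are known and frontiers have few knots. We leave open the exact exponent of $1/\epsilon$ in the required depth, and whether hardness persists for natural distributions over games.

## References

- Allender, E.; Arora, S.; Kearns, M.; Moore, C.; and Russell, A. 2002. A note on the representational incompatibility of function approximation and factored dynamics. *NIPS*.
- Bošanský, B.; Brânzei, S.; Hansen, K. A.; Lund, T. B.; and Miltersen, P. B. 2017. Computation of Stackelberg equilibria of finite sequential games. *ACM TEAC*.
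- Collina, N.; Arunachaleswaran, E. R.; and Kearns, M. 2023. Efficient Stackelberg strategies for finitely repeated games. *AAMAS*. arXiv:2207.04192.
- Condon, A. 1993. The complexity of space bounded interactive proof systems. In *Complexity Theory: Current Research*.
- Dong, K.; Luo, Y.; Yu, T.; Finn, C.; and Ma, T. 2020. On the expressivity of neural networks for deep reinforcement learning. *ICML*.
- Edmonds, J. 1970. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*.
- Feng, G.; and Zhong, H. 2023. Rethinking model-based, policy-based, and value-based reinforcement learning via the lens of representation complexity. arXiv:2312.17248.
- Goldwasser, S.; Kalai, Y. T.; and Rothblum, G. N. 2015. Delegating computation: Interactive proofs for Muggles. *JACM* 62(4).
- Hertrich, C.; and Skutella, M. 2021. Provably good solutions to the knapsack problem via neural networks of bounded size. *AAAI*.
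- Hrubeš, P.; and Yehudayoff, A. 2021. Shadows of Newton polytopes. *CCC*.
- Letchford, J.; and Conitzer, V. 2010. Computing optimal strategies to commit to in extensive-form games. *EC*.
- Ling, C. K.; Kolter, J. Z.; and Fang, F. 2023. Function approximation for solving Stackelberg equilibrium in large perfect information games. *AAAI*. arXiv:2212.14431.
- Megiddo, N. 1974. Optimal flows in networks with multiple sources and sinks. *Mathematical Programming* 7.
- Mulmuley, K. 1999. Lower bounds in a parallel model without bit operations. *SIAM J. Computing* 28(4).
- Papadimitriou, C. H.; and Tsitsiklis, J. N. 1987. The complexity of Markov decision processes. *Mathematics of Operations Research* 12(3).
- Telgarsky, M. 2016. Benefits of depth in neural networks. *COLT*.
- Yarotsky, D. 2017. Error bounds for approximations with deep ReLU networks. *Neural Networks* 94.
- Zhang, H.; Cheng, Y.; and Conitzer, V. 2023. Efficiently solving turn-taking stochastic games with extensive-form correlation. *EC*. arXiv:2412.16934.

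## A Proof of Theorem 1

### A.1 The Construction

State $i$ is stored at loss $p_i$, where $p_0=0$ and $p_i=3i-1$ for $i\ge1$. Put $\sigma(n)=S$ and $Z_n=z_S$. Define the baseline by $B(0)=0$ and

$$B(t)-B(t-1)=4W\big(2n-t+\lfloor t/3\rfloor\big),\qquad t\in[n].$$

These slopes lie in $[4Wn,\,8Wn-4W]$. At an integer $t\in[n-1]$, the slope is unchanged if $t$ is some $p_i$, and drops by $4W$ otherwise. Set

$$c_t=t-p_{\sigma(t)},\qquad \bar a_t=B(t)-B(p_{\sigma(t)}),\qquad \bar B=B(n). \tag{4}$$

Since $p_{\sigma(t)}\le3\sigma(t)\le t-1$, we have $c_t\in[n]$ and $\rho_t=p_{\sigma(t)}$. Every $|z_i|\le W$, so $|r_t|\le2W$. The bounds on $a_t$ now follow from those on the slopes.

Let $e(p_i)=z_i$, and let $e(t)=Z_t$ at all other $t\in[n]$. Note that $e(t)\ge Z_t$ for every $t\in[n]$. Let $G$ be the linear interpolation of $B+e$ on $\{0,\dots,n\}$.

**Lemma 2.** *$G$ is increasing and concave.*

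*Proof.* Since $|e|\le W$, each slope of $G$ is at least $4Wn-2W>0$. At $t=p_i$ with $i\ge1$, the baseline is straight, and the slope of $G$ drops by $2z_i-Z_{3i-2}-Z_{3i}\ge0$. At any other $t\in[n-1]$, it drops by $4W+2e(t)-e(t-1)-e(t+1)\ge0$. ∎

### A.2 No Plan Lies Above $G$

We show by induction on $t$ that $y\le G(x)$ for all $(x,y)\in K_t$. This holds for $t=0$. Take $(x,y)\in K_{t-1}$ with $x\le\rho_t$. By concavity,

$$G(x+c_t)-G(x)\ \ge\ G(t)-G(\rho_t)\ =\ \bar a_t+e(t)-z_{\sigma(t)}\ \ge\ \bar a_t+r_t=a_t .$$

So $(x+c_t,\,y+a_t)$ lies on or below $G$. The region below $G$ is convex, and (3) completes the induction. Since $G$ is increasing, $\mathsf{OPT}\le G(n)$.

### A.3 The Stored Values Are Enforceable

We show by induction on $i$ that $(p_i,G(p_i))\in K_{3i}$. This holds for $i=0$.

Let $t$ be an arc of state $i$. The sets $K_u$ increase with $u$, and $3\sigma(t)\le t-1$. Hence $K_{t-1}$ contains $(\rho_t,\,B(\rho_t)+z_{\sigma(t)})$. Translating this point by $(c_t,a_t)$ gives

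$$(t,\ B(t)+Z_t)\in K_t. \tag{5}$$

Thus $K_{3i}$ contains the point (5) of the middle arc, and the midpoint of the points (5) of the outer arcs. Both have loss $p_i$. Because $B$ is straight at $p_i$, the higher of the two has payoff $B(p_i)+z_i=G(p_i)$.

The same argument gives (5) for $t=n$. Therefore $\mathsf{OPT}=G(n)=\bar B+z_S$. ∎

## B Proof of Theorem 2

### B.1 Preliminaries

We use the following published result.

**Theorem (Goldwasser, Kalai and Rothblum 2015).** *Every language in $\mathsf P$ has a public-coin interactive proof whose verifier uses polynomial time and logarithmic space. On inputs in the language, some prover is accepted with probability at least $2/3$. On other inputs, every prover is accepted with probability at most $1/3$.*

Here the verifier may reread its input, but reads its coins and the prover's bits once, in order. The prover sees all past coins.

### B.2 From a Language to a Game

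Fix $\mathcal L\in\mathsf P$ and an input length $\ell$. Give the verifier a clock. Its configurations, which do not include the input $\xi\in\{0,1\}^\ell$, form an acyclic graph with $S=\mathrm{poly}(\ell)$ vertices. Number them by decreasing clock, with the initial configuration last.

We may assume that each configuration either halts or branches on one bit, with successors $i_0$ and $i_1$. Give it the following arcs, written as (destination, reward).

| Configuration | Middle arc | Outer arcs |
|---|---|---|
| accepts | $(0,6)$ | both $(0,6)$ |
| rejects | $(0,0)$ | both $(0,0)$ |
| tosses a coin | $(0,0)$ | $(i_0,0)$ and $(i_1,0)$ |
| receives a prover bit | $(i_0,0)$ | both $(i_1,0)$ |
| reads $\xi_j$ | $(i_0,-6\xi_j)$ | both $(i_1,-6(1-\xi_j))$ |

By induction, $z_i$ is 6 times the largest acceptance probability from configuration $i$. For the last row, observe that the wrong successor contributes at most $0$ and the right one at least $0$. All $|Z_t|\le6$. Moreover, $z_S\ge4$ if $\xi\in\mathcal L$, and $z_S\le2$ otherwise.

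Apply Theorem 1 with $W=6$. Then add an opening stage $N=3S+2$ with $c_N=N$ and $a_N=\bar B+3$. Its slack is zero, so a plan that accedes there earns exactly $a_N$. The best plan that refuses earns $\bar B+z_S$.

Let $\alpha$ be the probability of acceding in the opening stage of a SEFCE. Then:

- If $\xi\in\mathcal L$, then $\mathsf{OPT}\ge a_N+1$, and the SEFCE earns at most $\mathsf{OPT}-\alpha$.
- If $\xi\notin\mathcal L$, then $\mathsf{OPT}=a_N$, and the SEFCE earns at most $\mathsf{OPT}-(1-\alpha)$.

By (4), all features are positive integers. They and $\mathsf{OPT}$ are at most $M=48N^2$. The costs and $a_N$ depend only on $\ell$, and each other $a_t$ depends on at most one bit of $\xi$. The game can be constructed in logarithmic space.

### B.3 Padding

Choose a multiple $n=\eta N$ of $N$, polynomial in $\ell$, with $n\ge M$ and $n^{-\gamma}M\le1/(8N)$. A *dummy* stage has features $(a,c)=(1,2n)$. Its slack is negative, so no feasible plan uses it. We build two games in $\mathcal T_n$, both with the same $\mathsf{OPT}$ as before.

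*The stretched game.* Stage $\eta t$ has features $(a_t,\eta c_t)$, and all other stages are dummies. Both sides of (2) are multiplied by $\eta$, so the feasible plans are unchanged up to renumbering. The opening stage is still the one added above.

An estimate of $\mathsf{OPT}$ with relative error $n^{-\gamma}$ is off by less than $1/2$. Comparing it with $a_N+1/2$ decides $\mathcal L$, which proves (i). Likewise, in a SEFCE with payoff at least $(1-n^{-\gamma})\mathsf{OPT}$, we have $\alpha<1/2$ exactly when $\xi\in\mathcal L$.

*The delayed game.* Keep stages $1,\dots,N$, and play $n-N$ dummies before them. Let $s$ be the state at the start of stage $N$ that is reached by refusals without tantrums. Its subgame has depth $2N$, and its features depend on $\xi$ only through $a$.

Suppose that the Bellman loss is at most $n^{-\gamma}\mathsf{OPT}$ everywhere. Applying (1) to this subgame, the highest knot of $\tilde U_s$ is within $2N/(8N)=1/4$ of $\mathsf{OPT}$. This again decides $\mathcal L$.

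### B.4 Completing the Proof

A shallow family as in (ii), (iii)(a) or (iii)(b) therefore puts every $\mathcal L\in\mathsf P$ in $\mathsf{NC}/\mathrm{poly}$. Each reduction uses just one cost vector per input length, so the network may depend on it.

It remains to prove the converse in (ii). On $\mathcal T_n$, recursion (3) computes the tables $F_t(0),\dots,F_t(n)$ in polynomial time. Indeed, each step interpolates between integers in $[0,n]$, so all denominators at stage $t$ divide $(n!)^t$. Also, $\mathsf{OPT}$ is either $0$ or at least $1$, so $O(\log n)$ of its bits give relative error $n^{-\gamma}$.

If $\mathsf P\subseteq\mathsf{NC}/\mathrm{poly}$, these bits have Boolean circuits of polynomial size and polylogarithmic depth. One ReLU layer with $O(n)$ units converts an integer in $[2n]$ to binary. Each Boolean gate takes $O(1)$ units, and a linear read-out assembles the answer. The resulting family is shallow. ∎

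## C Proof of Theorem 3

### C.1 Batches

Let $\delta=1/\lceil10/\epsilon\rceil$ and $\hat c_t=\delta\lfloor c_t/\delta\rfloor$. Since $c_t\ge1$, we have $(1-\delta)c_t\le\hat c_t\le c_t$. For $u\in[n]$, let $u^-=\lfloor(1-\delta)u\rfloor<u$.

A *batch from position $u$* consists of a set of stages $A'\subseteq(u^-,u]$ with $\hat c(A')\le\delta u$, together with one of two endings.

- **Pause.** Put $A=A'$. The next position is $u^-$, and the *cap* is $u^-$.
- **Close at $v$**, where $v\in(u^-,u]$, $A'\subseteq(v,u]$ and $\rho_v\ge0$. Put $A=A'\cup\{v\}$. The next position is $v-1$, and the cap is $\rho_v$.

Define $\hat K_u^0=\hat K_0^j=\{(0,0)\}$ and

$$\hat K_u^{j+1}=\mathrm{conv}\bigcup_{\text{batches from }u}\Big((\hat c(A),a(A))+(\hat K^j_{\rm next})^{\le\rm cap}\Big). \tag{6}$$

Every batch satisfies

$$\hat c(A)+\mathrm{cap}\le(1+\delta)u. \tag{7}$$

Let $\hat F_u^j(x)$ be the largest payoff in $(\hat K_u^j)^{\le x}$. We take $\hat F_u=\hat F_u^J$, where

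$$E=3(\lceil\log n\rceil+1)/\delta,\qquad J=2E\lceil\log(1/\delta)\rceil .$$

### C.2 Batches Approximate the EPF

**Lemma 3.** $(1-5\delta)\hat F_t(x)\le F_t(x)$.

*Proof.* By (6), any point of $\hat K_t^J$ is the mean of the following process. Draw a batch and a target point in its capped continuation set, and then recurse on that target. Form a plan by keeping each stage of each drawn set $A$ independently with probability $\theta=1-5\delta$.

We check (2) at a kept stage $i$ of a batch from $u$. Condition on all batches and targets up to this one, and on the coins of stages $i$ and above. This information determines the history, so it suffices to check (2) under it.

If $i$ is the closing stage, the expected later loss is at most $\theta\rho_i/(1-\delta)\le\rho_i$.

Otherwise $i\in A'$. Then $i>(1-\delta)u$ and $c_i\le\delta u/(1-\delta)\le2\delta u$, so $\rho_i\ge(1-3\delta)u$. By (7), the expected later loss is at most

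$$\frac{(1-5\delta)(1+\delta)}{1-\delta}\,u\le(1-3\delta)u\le\rho_i.$$

So the plan is feasible. If the original point was $(x',y)$, the plan has payoff $\theta y$ and loss at most $\theta x'/(1-\delta)\le x'$. ∎

**Lemma 4.** $\hat F_t(x)\ge F_t(x)-\delta\,\mathsf{OPT}$.

*Proof.* Take a plan attaining $F_t(x)$, and cut its play into batches. From position $u$, close at the first stage in $(u^-,u]$ that pushes the batch's total $\hat c$-cost above $\delta u$. If there is no such stage, pause.

Fix any history that ends between batches, and count the later batches that start in $(2^{k-1},2^k]$.

- Each pause lowers the position by more than $\delta2^{k-1}$. So there are at most $1/\delta$ pauses.
- Each closing batch costs more than $\delta2^{k-1}$. By Lemma 1(i), the expected cost in the last $2^k$ stages is at most $2^k$. So there are at most $2/\delta$ closing batches in expectation.

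Summing over $k=0,\dots,\lceil\log n\rceil$, the expected number of later batches is at most $E$. By Markov's inequality, more than $2E$ of them occur with probability at most $1/2$. Applying this repeatedly, the play has more than $J$ batches with probability at most $\delta$.

Now stop acceding after $J$ batches. Each discarded continuation is a feasible plan and has payoff at most $\mathsf{OPT}$. So the payoff falls by at most $\delta\,\mathsf{OPT}$.

Stopping and rounding costs down can only lower conditional losses. Hence all caps are respected, by (2) and Lemma 1(i). Induction using (6) puts the stopped plan's $\hat c$-loss and payoff in $\hat K_t^J$, and this loss is at most $x$. ∎

Together, the lemmas give $|\hat F_t-F_t|\le10\delta\,\mathsf{OPT}\le\epsilon\,\mathsf{OPT}$.

### C.3 The Network

A *round* computes $\mathrm{poly}(n/\epsilon)$ maxima, each over $\mathrm{poly}(n/\epsilon)$ fixed linear forms in earlier outputs. Using $\max(y,y')=y+\mathrm{ReLU}(y'-y)$, a round takes polynomial size and depth $O(\log(n/\epsilon))$.

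First we compute the knapsack values

$$H(I,b)=\max\{a(A'):A'\subseteq I,\ \hat c(A')\le b\}$$

for all intervals $I\subseteq[n]$ and all $b\in\{0,\delta,\dots,n\delta\}$. For $|I|\le1$ these are fixed linear forms in $a$. For longer intervals, split $I$ in half and maximize over the division of $b$. This takes $O(\log n)$ rounds.

Next let $X=(\{0,\rho_1,\dots,\rho_n\}+\delta\mathbb Z)\cap[0,2n]$, a set of size $O(n^2/\delta)$. Every cap lies in $X$, and every translation in (6) shifts losses by a multiple of $\delta$. By (7) and induction, all extreme points of the sets $\hat K_u^j$ and of their capped versions have losses in $X$. Thus $\hat F_u^j$ is the interpolation of its values on $X$.

Given these values for $j$, define $g_u(x)$ for $x\in X$ as the largest of

- $H((u^-,u],b)+\hat F^j_{u^-}(x')$, where $x'\le u^-$ and $b+x'\le x$;
- $H((v,u],b)+a_v+\hat F^j_{v-1}(x')$, where $v\in(u^-,u]$, $x'\le\rho_v$ and $b+\hat c_v+x'\le x$.

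In both cases $x'\in X$ and $b\in\{0,\delta,\dots,u\delta\}$. The admissible indices depend only on $c$ and $\delta$, so this is one round.

The function $g_u$ is nondecreasing and at most $\hat F_u^{j+1}$. Every extreme point $(x,y)$ of $\hat K_u^{j+1}$ satisfies $y\le g_u(x)$. Hence $\hat F_u^{j+1}$ is the upper concave envelope of $g_u$. Its value at $x$ is the largest interpolation of $g_u$ between points $x_1\le x\le x_2$ of $X$, which takes one more round.

The total depth is $O((J+\log n)\log(n/\epsilon))=O(\epsilon^{-1}\log^3(n/\epsilon))$. ∎

## D Proof of Theorem 4

### D.1 A Game That Computes a Parabola

For $\zeta\in[-1,1]$, let $f_0=\zeta/2$, $g_0=-\zeta/2$ and

$$f_{j+1}=\max(f_j,g_j)-4^{-(j+1)},\qquad g_{j+1}=\frac{f_j+g_j}2 .$$

Put $T_j=4^j(f_j-g_j)$. Then $T_0=\zeta$ and $T_{j+1}=2|T_j|-1$, so $|T_j|\le1$. We also have $g_1=0$ and $g_{j+1}=g_j+T_j/(2\cdot4^j)$. In particular $|f_j|,|g_j|\le1$ for all $j$.

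Divide the identity $4T_j^2=(T_{j+1}+1)^2$ by $4^{j+1}$ and sum over $0\le j<k$. This gives

$$g_{k+1}=\frac{\zeta^2}4+\frac{1-T_k^2}{4^{k+1}}+\text{const}. \tag{8}$$

Split $[-1,1]$ into $2^k$ equal intervals. The functions $T_0,\dots,T_k$ are affine on each interval, and $T_k=\pm1$ at the endpoints. So, up to a constant, $g_{k+1}$ is the interpolant of $\zeta^2/4$ with exactly $2^k$ pieces.

Build a coin MDP whose states compute $f_1,g_1,\dots,f_k,g_k,g_{k+1}$ in this order. The values $f_0$ and $g_0$ enter as rewards on arcs to state $0$. At each averaging state, the middle arc copies an outer arc with its reward lowered by 2, so it is never preferred. Then $S=2k+1$ and all $|Z_t|\le3$.

Apply Theorem 1 with $W=3$. Every arc lowers the state index by at most 3, so (4) gives $c_t\le10$. Divide $a$ by $6n$, which puts it in $[1,40]^n$. We obtain a segment of games, with $a$ affine in $\zeta$, along which

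$$\mathsf{OPT}=\text{const}+\frac{g_{k+1}(\zeta)}{6n}.$$

### D.2 Expressions

Restrict the expression to this segment. We claim that for a gate of depth at most $j$, removing finitely many points splits $[-1,1]$ into at most $N_j$ open intervals with the following property. On each interval the gate is a ratio of polynomials of degree at most $2^j$, with a nonvanishing denominator. Here $N_0=1$ and $N_{j+1}=2^{j+3}N_j$.

The claim holds for inputs. For a gate of depth $j+1$, the partitions of its arguments have a common refinement with at most $2N_j$ intervals. Arithmetic at most doubles the degrees. A gate $\max$, $\min$ or $\mathrm{sign}$ splits each interval only at the roots of one nonzero polynomial of degree at most $2^{j+1}$. Since $2(2^{j+1}+1)\le2^{j+3}$, the claim follows.

None of the output's intervals can contain one of the $2^k-1$ kinks of $\mathsf{OPT}$. An expression of depth $h$ therefore satisfies

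$$k\le\log N_h=\frac{h(h+5)}2\le\frac{(h+3)^2}2,$$

which proves (i).

### D.3 Networks

Along the segment, each hidden layer splits each affine piece into at most $w+1$ pieces. Let $p=(w+1)^d$, and assume $p\le2^{k-1}$, since otherwise we are done. The network is affine on some interval of length $2/p$.

At the midpoint of this interval, (8) shows that the chord of $g_{k+1}$ exceeds $g_{k+1}$ by at least

$$\frac1{4p^2}-\frac1{4^{k+1}}\ge\frac3{16p^2}.$$

An affine function misses $g_{k+1}$ by at least half of this amount, at the midpoint or at an endpoint. Dividing by $6n$ gives $\epsilon\ge1/(64np^2)$, which proves (ii). ∎

## E Proof of Proposition 1

For capacities $0=C_0\le C_1\le\dots\le C_n$, consider the linear program

$$\max\sum_u\frac{a_u}{c_u}x_u\quad\text{subject to}\quad0\le x_u\le c_u,\qquad\sum_{u\le t}x_u\le C_t\ \ (t\in[n]).$$

Its feasible points are the supplies that can be routed along the path $1\to2\to\dots\to n+1$, where the arc out of $t$ has capacity $C_t$. They form a polymatroid (Megiddo 1974). By max-flow min-cut, its rank function is

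$$\mathrm{rk}(Y)=\min_{0\le t\le n}\big(C_t+c(Y\cap(t,n])\big).$$

The greedy algorithm optimizes over a polymatroid (Edmonds 1970), so the value of the program is $\int_0^\infty\mathrm{rk}(\{u:a_u>\lambda c_u\})\,d\lambda$.

With $C_t=t$, this value is $\Phi$. By Lemma 1(i), each feasible plan gives the feasible point $x_u=c_u\Pr[u\in A]$. Hence $\mathsf{OPT}\le\Phi$.

Now let $Q=\max_tc_t$ and $C_t=\max(t-Q,0)$. Every rank falls by at most $Q$, so the value falls by at most $Q\max_ta_t/c_t$. Given an optimal $x$, accede at each stage $u$ independently with probability $x_u/c_u$. If $x_t>0$, then $C_t=t-Q$, and the expected later loss is at most $t-Q\le\rho_t$. This plan is feasible and earns the value of the program. ∎
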